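\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ot}{\widetilde O}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\sg}{\mathsf g}
\newcommand{\gw}{\mathrm{gw}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Extended Fiducial Inference for Large Neural Network Models:\\
Consistency at the Fiducial Scale and Coverage of Treatment Effects}
\author{Claude}
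\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extended fiducial inference (EFI) passes imputed random errors through a learned inverse mapping. Kim and Liang (2025) state that this mapping is consistent for models with $p=O(n^\zeta)$ parameters, $\zeta<1$. Consistency alone does not determine the coverage of an interval. For the same range of $\zeta$, we prove that the error of the learned mapping is negligible relative to the fiducial spread, and that the resulting distribution approaches the efficient normal distribution at an explicit rate. The model may be nonlinear, the noise scale unknown, and the errors skewed or multimodal. We verify the conditions for Double-NN models with any fixed tanh hidden layers, almost every choice of true weights, and $n^\zeta$ covariates. For these models, the intervals for the conditional average treatment effect at a typical covariate value have asymptotically exact coverage and efficient length. The penalty coefficient must decay faster than $1/n$, and the last hidden layer of the inverse network must have about $p$ neurons. For $\zeta\ge1/2$, both exponents are sharp for the normal approximation.
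\end{abstract}

\section{Introduction}

Many decisions in medicine and policy depend on how a treatment acts on a subject with given covariates. A standard model for this problem is
\begin{equation}\label{causal}
y_i=c(x_i)+\tau(x_i)t_i+\sigma z_i,\qquad i=1,\ldots,n.
\end{equation}
Here $x_i\in\R^d$ holds the covariates, $t_i\in\{0,1\}$ is the treatment, $\sigma$ is unknown, and the errors $z_i$ have a known density $\pi_0$. The function $\tau$ is the conditional average treatment effect (CATE).

Extended fiducial inference (Liang, Kim and Sun, 2024) imputes the errors and trains a neural network to map the data and errors to the parameters. In the Double-NN method of Kim and Liang (2025), $c$ and $\tau$ are neural networks as well. Their Theorem 3.1 states that the learned inverse mapping $G^*$ is consistent when the inverse network has $o(n)$ neurons, which permits $p=O(n^\zeta)$ model parameters for any $\zeta<1$. Its assumptions include a true sparse inverse network, a lower bound on the nonzero weights, and a contractive iteration map. Shih, Jiang and Liang (2025) give a consistency result for still larger models, using an inverse network with a narrow neck. See Kim, Sun and Liang (2026) for related theory on networks with $o(n)$ neurons.

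These results leave coverage open. A network that ignores its input and returns a good point estimate is consistent, yet its intervals have length zero. For inference, the error of $G^*$ must be small relative to the spread of the fiducial distribution, and that spread must itself be correct. We call this \emph{consistency at the fiducial scale}. This paper strengthens the theorem of Kim and Liang in three respects:
\begin{itemize}
\item[(i)] We prove consistency at the fiducial scale, with a rate, for nonlinear models with unknown $\sigma$ and non-Gaussian errors (Theorem~\ref{main}). The inverse network only has to be large enough.
\item[(ii)] We verify the conditions for deep tanh networks for every $\zeta\in(0,1)$ (Theorem~\ref{dnn}). We deduce that the CATE intervals have asymptotically exact coverage and efficient length (Theorem~\ref{cover}).
\item[(iii)] We show that the requirements on the penalty and on the width of the inverse network are sharp in their exponents (Theorem~\ref{sharp}).
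\end{itemize}

Normal approximations in growing dimension usually require $p^2\ll n$; see Portnoy (1988) for maximum likelihood and Katsevich (2023) for posteriors. Gaussian linear regression is an exception because its log-likelihood is quadratic (Bontemps, 2011). We reach every $\zeta<1$ by computing a log-normalizing constant only to order $o(p)$ and then applying a transport inequality. This strategy comes from mean-field analyses of Bayesian regression (Mukherjee and Sen, 2021; Lacker, Mukherjee and Yeung, 2022; Mukherjee, Sen and Sen, 2023). The additional difficulty in EFI is that the distribution of the parameters is generated by an optimized network, so no formula for its density is available.

Section 2 reviews EFI, and Section 3 presents the results for large models. Section 4 gives an example, Section 5 treats causal effects, and Section 6 discusses limitations. The proofs are in the appendix.

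\section{A Brief Review of the EFI Method}

We absorb $t_i$ into $x_i$ and regard the design as fixed until Section 3.2. The data satisfy $y_i=f_0(x_i)+\sigma_0z_i^0$, with $z_i^0$ independent draws from $\pi_0$. The working model is $y_i=f(x_i,\beta)+\sigma z_i$. Its parameter is $\theta=(\beta,\log\sigma)\in\Theta=\cB\times\Lambda$, where $\cB\subset\R^p$ is compact and $\Lambda$ is a fixed compact interval with $\log\sigma_0$ in its interior.

The inverse network $\hat g$ has weights $w$, depth $H$, layer widths $d_1,\ldots,d_H$, and an affine output layer. For $z\in\R^n$, put
\[
\hat\theta_i=\hat g(y_i,x_i,z_i,w),\qquad
\bar\theta=(\bar\beta,\log\bar\sigma)=\frac1n\sum_{i=1}^n\hat\theta_i .
\]
The energy is
\[
U_w(z)=\sum_{i=1}^n\{y_i-f(x_i,\bar\beta)-\bar\sigma z_i\}^2+\eta\sum_{i=1}^n\|\hat\theta_i-\bar\theta\|^2,
\]
with $U_w(z)=\infty$ if $\bar\theta\notin\Theta$. At temperature $\epsilon$, define
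\[
\cL(w)=(\pi\epsilon)^{-n/2}\int\pi_0^{\otimes n}(z)e^{-U_w(z)/\epsilon}dz,\qquad
Q_w(dz)\propto\pi_0^{\otimes n}(z)e^{-U_w(z)/\epsilon}dz .
\]
We use a flat prior on $w$, as in Remark 1 of Kim and Liang (2025) and in Shih et al.\ (2025). Then $\cL$ is proportional to the marginal posterior of $w$. EFI chooses $w^*$ to maximize $\cL$, draws $Z\sim Q_{w^*}$, and reports the distribution of $G^*(Z)=\bar\theta$.

The target of $G^*$ is the exact inverse function
\[
G(z)=(\beta^G,\log\sigma^G)\in\arg\min_{\theta\in\Theta}\sum_{i=1}^n\{y_i-f(x_i,\beta)-\sigma z_i\}^2,
\]
chosen measurably. It solves the data-generating equations whenever they have a solution. It is also the inverse used in generalized fiducial inference (Hannig et al., 2016).

\section{EFI for Large Models}

\subsection{Consistency of the Inverse Mapping at the Fiducial Scale}

The positive constants $C$ and $c_0$ may change from line to line. We write $\Ot(a_n)$ for a quantity bounded in absolute value by $Ca_n\log^Cn$ for large $n$. The Gaussian width of $A\subset\R^n$ is $\gw(A)=\E\sup_{a\in A}|\ip{\sg,a}|$, where $\sg$ is standard normal.

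\begin{assumption}\label{a1}
$\pi_0=e^{-V}$, where $V$ is smooth, each derivative of $V$ of order at least two is bounded, and $V(z)\ge c_0|z|-C$.
\end{assumption}

This covers normal errors, logistic errors and finite normal mixtures.

Network weights are not identifiable, so we measure errors through the fitted values. Let
\[
m(\beta)=\big(f(x_i,\beta)-f_0(x_i)\big)_{i\le n},\qquad \cM=m(\cB).
\]
Let $\beta_0$ minimize $\|m(\beta)\|$, and let $J$ be the Jacobian of $m$ at $\beta_0$, with pseudo-inverse $J^+$. Write $T$ for the column space of $J$, $k$ for its dimension, $P$ for the orthogonal projection onto $T$, and $P^\perp=I-P$. Put $\cR_r=\{P^\perp m:m\in\cM,\ \|m\|\le r\}$.

\begin{assumption}\label{a2}
The map $m$ is continuously differentiable and $\beta_0$ is interior to $\cB$. We have $\|m\|_\infty\le C$ on $\cM$, and $\cM$ has an $n^{-3}$-net of log-cardinality $\Ot(p)$. For some $\delta\ge\sqrt{p/n}$:
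\begin{itemize}
\item[(i)] $\max_iP_{ii}=\Ot(\delta^2)$;
\item[(ii)] if $r=\Ot(\sqrt p)$, then $\gw(\cR_r)=\Ot(\delta p)$;
\item[(iii)] uniformly over $u\in T$ with $\|u\|=\Ot(\sqrt p)$ and $\|u\|_\infty=\Ot(\delta)$, the point $\beta_0+J^+u$ is interior to $\cB$ for large $n$, and $\|m(\beta_0+J^+u)-u\|=\Ot(\delta\sqrt p)$.
\end{itemize}
\end{assumption}

Conditions (ii) and (iii) must hold for each fixed power of $\log n$ in the premise. They say that the model is locally close to its tangent space. They also allow an approximation error of size $\|m(\beta_0)\|=\Ot(\delta\sqrt p)$.

\begin{assumption}\label{a3}
For each $n$, the function
\[
g^\circ(y,x,z)=\Big(\beta_0+n(J^\top J)^+\nabla_\beta f(x,\beta_0)\{y-f(x,\beta_0)-\sigma_0z\},\ \log\sigma_0\Big)
\]
is a pointwise limit of networks $\hat g(\cdot,w)$ with the chosen architecture.
\end{assumption}

The function $g^\circ$ appears only in the proof; the method does not use it. Define
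\[
\psi_i=\frac{V'(z_i^0)}{\sigma_0},\qquad \cI=\E\psi_1^2,\qquad
\gamma=N\Big(\frac{P\psi}{\cI},\frac{P}{\cI}\Big),\qquad
\kappa=\frac{n^2}{p}\max_i\|(J^\top J)^+\nabla_\beta f(x_i,\beta_0)\|^2 .
\]
The law $\gamma$ is the normal law of efficient likelihood theory. Its total variance is $k/\cI$. Below, $\mathbb W_2$ denotes the 2-Wasserstein distance.

\begin{theorem}\label{main}
Suppose that Assumptions \ref{a1}--\ref{a3} hold and that
\[
\Delta:=\frac{\delta}{\sqrt\epsilon}+\epsilon\sqrt{\frac np}+\kappa n\eta+\frac1{\sqrt p}\le n^{-c_0}.
\]
With probability tending to one, the following hold simultaneously for all $w^*$ satisfying
\begin{equation}\label{near}
\log\cL(w^*)\ge\sup_w\log\cL(w)-p\Delta .
\end{equation}
Expectations and laws refer to $Z\sim Q_{w^*}$, given the data.
\begin{itemize}
\item[(i)] The learned inverse $G^*(Z)$ and the exact inverse $G(Z)$ satisfy
\[
\E\big[\|m(\bar\beta)-m(\beta^G)\|^2+n(\bar\sigma-\sigma_0)^2+n(\sigma^G-\sigma_0)^2\big]=\Ot(p\Delta).
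\]
\item[(ii)] $\mathbb W_2^2\big(\mathrm{Law}(m(\bar\beta)),\gamma\big)=\Ot(p\Delta)$.
\end{itemize}
Part (ii) also holds for EFI run with $G$ in place of $\bar\theta$ and with no penalty.
\end{theorem}

When $k\asymp p$, both errors are a fraction $\Ot(\Delta)$ of the fiducial variance. Thus $G^*$ reproduces the values of the exact inverse and also the distribution that it generates.

\begin{remark}
Theorem~\ref{main} places no upper bound on the size of the inverse network. It needs no sparsity, minimal signal, contraction, or uniqueness of $w^*$. Its hypotheses and those of Kim and Liang (2025) are not nested: we assume additive noise, Assumption~\ref{a2}, and specific orders for $\epsilon$ and $\eta$.
\end{remark}

\subsection{Double-NN Method}

We return to (\ref{causal}) and take $f(x,t,\beta)=c(x;\beta)+t\,\tau(x;\beta)$. Here $c$ and $\tau$ are fully connected tanh networks with affine outputs. Their hidden layers have any fixed number and widths, while the number $d$ of covariates grows. The experiments of Kim and Liang (2025) also keep the hidden layers fixed as $d$ varies.

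Let $q$ be the total number of first-layer neurons. Write $\beta=(W,v)$, where $W\in\R^{q\times d}$ holds the first-layer weights and $v$ holds the remaining weights and biases. Let $\cB$ be the Euclidean ball of a fixed radius $R$.

\begin{assumption}\label{a4}
(i) $d\asymp n^\zeta$ for some $\zeta\in(0,1)$.
(ii) The pairs $(x_i,t_i)$ are i.i.d.\ and independent of the errors, with $c_0\le\Pr(t=1\mid x)\le1-c_0$.
(iii) $\E\exp\{(a^\top x)^2/C\}\le2$ for every unit vector $a$, and every $2q$-dimensional orthogonal projection of $x$ has a density bounded by $C$.
(iv) $f_0=f(\cdot,\beta_0)$ with $\beta_0=(\tilde W_0O,v_0)$. The pair $(\tilde W_0,v_0)$ is fixed and has norm less than $R$, with $\tilde W_0\in\R^{q\times2q}$. The matrix $O\in\R^{2q\times d}$ has orthonormal rows and is otherwise arbitrary.
\end{assumption}

Condition (iii) holds for standard normal covariates. It also holds for independent, centered, uniformly sub-Gaussian coordinates with uniformly bounded densities (Rudelson and Vershynin, 2015). Every $q\times d$ matrix can be factored as in (iv), so the true weights may be dense.

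\begin{theorem}\label{dnn}
Under Assumptions \ref{a1} and \ref{a4}, the following hold for Lebesgue almost every $(\tilde W_0,v_0)$. With probability tending to one, Assumption~\ref{a2} holds with $\delta=\sqrt{p/n}$, $\kappa=\Ot(1)$ and $k\asymp p$. Assumption~\ref{a3} holds for every tanh inverse network with depth at least $C$ and hidden widths at least $Cp$. Hence Theorem~\ref{main} applies to such networks whenever
\begin{equation}\label{tune}
\epsilon=n^{-a_\epsilon}\ \text{ with }\ \frac{1-\zeta}2<a_\epsilon<1-\zeta,\qquad
\eta=n^{-a_\eta}\ \text{ with }\ a_\eta>1 .
\end{equation}
\end{theorem}

For example, $a_\epsilon=2(1-\zeta)/3$ and $a_\eta=2$ give $\Delta\asymp(p/n)^{1/6}+p^{-1/2}$. The smallest inverse networks allowed here have $O(p)=o(n)$ neurons, so they satisfy the size condition of Kim and Liang (2025).

The next theorem shows that the conditions on the penalty and the width cannot be relaxed by any power of $n$.

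\begin{theorem}\label{sharp}
Take the data-generating model of Theorem~\ref{dnn}, with $\epsilon$ as in (\ref{tune}), and any inverse network. Suppose that one of the following holds:
\begin{itemize}
\item[(i)] $\zeta\ge1/2$ and $\eta\ge n^{-a_\eta}$ for some $a_\eta<1$;
\item[(ii)] $d_{H-1}\le n^{\zeta'}$ for some $\zeta'<\zeta$.
\end{itemize}
Then, with probability tending to one, every $w^*$ with $\log\cL(w^*)\ge\sup_w\log\cL(w)-p$ satisfies
\[
\mathbb W_2^2\big(\mathrm{Law}(m(\bar\beta)),\gamma\big)\ge(1-o(1))\,k/\cI .
\]
\end{theorem}

A point mass at the mean of $\gamma$ has squared distance exactly $k/\cI$ from $\gamma$. In these two cases, EFI therefore approximates $\gamma$ no better than a point estimate does.

\section{An Illustrative Example}

Let $f(x,\beta)=\phi(x)^\top\beta$, where $\phi$ is the last hidden layer of a given tanh network. Its width and depth may both grow with $n$. Suppose that the design matrix $J$ has rank $p$ and that $f_0$ is bounded. Take $\cB=\{\beta:\|J\beta\|_\infty\le R\}$, and suppose that $\|J\beta_0\|_\infty\le R-1$.

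In this model $m(\beta_0+J^+u)=u+m(\beta_0)$, and $P^\perp m=m(\beta_0)$ on all of $\cM$. Assumption~\ref{a2} then reduces to a leverage bound and a bias bound:
\[
\max_iP_{ii}=\Ot(\delta^2),\qquad \|m(\beta_0)\|=\Ot(\delta\sqrt p).
\]
Assumption~\ref{a3} holds for a sufficiently large inverse network, by the construction in the proof of Theorem~\ref{dnn}.

For normal errors, $\gamma$ corresponds to $\beta\sim N(\hat\beta_{\rm LS},\sigma_0^2(J^\top J)^{-1})$. For other errors the covariance is $(\cI J^\top J)^{-1}$, which is smaller than that of least squares. EFI attains this covariance although its energy is quadratic, because the imputed errors are weighted by $\pi_0$.

\section{Causal Inference for Individual Treatment Effects}

Let $F$ be the law of the covariates and $\tau_0=\tau(\cdot\,;\beta_0)$. For $\alpha\in(0,1)$, let $C_\alpha(x)$ be the interval between the $\alpha/2$- and $(1-\alpha/2)$-quantiles of $\tau(x;\bar\beta)$ under $Q_{w^*}$. Define
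\[
\mathrm{se}(x)^2=\nabla_\beta\tau(x;\beta_0)^\top(\cI J^\top J)^+\nabla_\beta\tau(x;\beta_0).
\]
This is the Cram\'er--Rao bound for $\tau_0(x)$ when $\sigma_0$ is known.

\begin{theorem}\label{cover}
In the setting of Theorem~\ref{dnn}, with the tuning (\ref{tune}), let $w^*$ be any measurable choice satisfying (\ref{near}). Then, for every $\zeta\in(0,1)$,
\[
\int\big|\Pr\{\tau_0(x)\in C_\alpha(x)\}-(1-\alpha)\big|\,dF(x)\to0 .
\]
For $x\sim F$ independent of the data, the length of $C_\alpha(x)$ is $2z_{\alpha/2}\,\mathrm{se}(x)\{1+o_P(1)\}$, where $z_{\alpha/2}$ is the upper $\alpha/2$ standard normal quantile.
\end{theorem}

The absolute value is inside the integral. Coverage is therefore asymptotically exact at each covariate value outside a set of vanishing probability.

No such theorem can cover all smooth functionals when $p\gg\sqrt n$. In the normal means model with $\|\beta_0\|=1$, the fiducial distribution of $\|\beta\|^2$ has bias $2p/n$ and spread of order $n^{-1/2}$ (Stein, 1959). The CATE at a typical $x$ has the larger spread $\sqrt{p/n}$, which dominates such biases.

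\section{Discussion}

For the models studied here, a suitably tuned EFI quantifies uncertainty correctly at $p\asymp n^\zeta$ for every $\zeta\in(0,1)$. The theory also gives a rule for tuning: take $p/n\ll\epsilon\ll\sqrt{p/n}$ and $\eta\ll1/n$, with hidden widths proportional to $p$.

Two limitations remain. First, our results concern near-maximizers of $\cL$. They do not show that a stochastic gradient algorithm finds one, and Theorem~\ref{sharp} makes no claim about finite runs of such an algorithm. Second, we have not verified Assumption~\ref{a2} for fully trained networks with growing hidden layers, and ReLU networks are not covered.

\appendix
\section{Theoretical Proofs}

\subsection{Outline of the Proof and Preliminaries}

We expand the likelihood in Lemma~\ref{lik}. Lemma~\ref{low} shows that $g^\circ$ nearly attains a benchmark value $\cL_*$ of the objective. Lemmas \ref{loc}--\ref{gauss} then show that every mapping which nearly attains $\cL_*$ generates a law close to $\gamma$. This last step never refers to the weights of the network.

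Besides the inequalities of Hoeffding, Bernstein and Dudley, we use the following facts.
\begin{itemize}
\item[(F1)] (Bakry, Gentil and Ledoux, 2014.) Let $\nu$ be a density with $-\nabla^2\log\nu\succeq I/2$. Then $\KL(\mu\|\nu)\le\E_\mu\|\nabla\log(\mu/\nu)\|^2$. For Lipschitz $\Phi$, we have $\mathrm{Var}_\nu\Phi\le2\|\Phi\|_{\rm Lip}^2$ and $\log\E_\nu e^{\Phi-\E\Phi}\le\|\Phi\|_{\rm Lip}^2$.
\item[(F2)] (Talagrand, 1996.) If $\nu$ is normal with covariance $a^{-1}I$, then $\frac a2\mathbb W_2^2(\mu,\nu)\le\KL(\mu\|\nu)$.
\item[(F3)] (Sudakov and dual Sudakov inequalities; Ledoux and Talagrand, 1991.) The Euclidean metric entropy of $A$ at scale $t$ is at most $C\gw(A)^2/t^2$. The $\ell_\infty$ metric entropy of the ball of radius $r$ in $T$ is at most $Cr^2(\E\|P\sg\|_\infty)^2/t^2$.
\item[(F4)] (Talagrand's comparison inequality; Vershynin, 2018, Section 8.6.) Let $\xi$ be centered, with sub-Gaussian norm at most $M$. Then $\sup_{a\in A}|\ip{\xi,a}|$ has mean at most $CM\gw(A)$. It is at most $CM\gw(A)\sqrt{\log n}$ with probability at least $1-n^{-10}$.
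\end{itemize}

After rescaling, we may assume $\sigma_0=1$. Write $e=z^0$, $\lambda=\log\sigma$, $s^2=\epsilon/2$ and $D(m,\sigma)^2=\|m\|^2+n\lambda^2$. The condition on $\Delta$ implies
\[
p/n\le\delta^2\le\epsilon\le\sqrt{p/n},\qquad \max(\delta,s)\le\Delta,\qquad n\epsilon^2\le\epsilon\sqrt{np}\le p\Delta .
\]
We use these bounds without further mention.

Let $\varphi$ be the density of $N(0,s^2I_n)$. Let $\ell_\sigma$ be the log-density of $\sigma z+s\sg$, where $z\sim\pi_0$ and $\sg\sim N(0,1)$ are independent. Put $L(m,\sigma)=\exp\sum_i\ell_\sigma(e_i-m_i)$ and $L_0=\pi_0^{\otimes n}(e)$. Then
\begin{equation}\label{fact}
\pi_0^{\otimes n}(z)\varphi(e-m-\sigma z)=L(m,\sigma)\rho_{m,\sigma}(z)
\end{equation}
defines a product probability density $\rho_{m,\sigma}$. Under it, $\xi=(e-m-\sigma z)/s$ has density proportional to
\[
\exp\Big\{-\|\xi\|^2/2-\sum_iV\big((e_i-m_i-s\xi_i)/\sigma\big)\Big\}.
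\]
Since $s\to0$, this law satisfies (F1). Differentiating the convolution gives $\E\xi=-s\ell_\sigma'(e-m)$, with $\ell'_\sigma$ applied coordinatewise.

We need two regularity bounds. First, $\ell_\sigma''=(\mathrm{Var}\,V'-\E V'')/\sigma^2$, where the moments refer to one coordinate of the law above. Hence $|\ell_\sigma''|\le C$ by (F1).

Second, each partial derivative of $\ell_\sigma(y)$ in $(y,\lambda,s^2)$ is bounded by $C(1+|y|)^C$, uniformly for small $s\ge0$. To see this, use the heat equation to replace $\partial/\partial s^2$ by $\frac12\partial_y^2$. A derivative of $e^{\ell_\sigma}$, divided by $e^{\ell_\sigma}$, is then the mean of a polynomially bounded function of $y-s\xi$. The law of $\xi$ is strongly log-concave with mode $O(s(1+|y|))$, which gives the bound.

It follows that $K(a,\lambda;s^2)=\E\{\log\pi_0(e_1)-\ell_\sigma(e_1-a)\}$ is smooth. Its gradient vanishes at the origin, because scores have mean zero. Write $K(a,\lambda)=K(a,\lambda;0)$. This is a Kullback--Leibler divergence, so it is positive away from the origin. Its Hessian at the origin is the covariance matrix of $V'(e_1)$ and $e_1V'(e_1)-1$. These scores are linearly independent, since $(z-a)V'(z)=1$ fails at $z=a$. Thus $\partial_a^2K(0,0)=\cI$ and, on compact sets,
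\begin{equation}\label{K}
K(a,\lambda)\ge c_0(a^2+\lambda^2),\qquad |K(a,\lambda;s^2)-K(a,\lambda)|\le C\epsilon(|a|+|\lambda|+\epsilon).
\end{equation}

Finally, let $\cN\subset\cM$ be the net of Assumption~\ref{a2}. Let $\cS$ be an $n^{-4}$-grid of values of $\sigma$ that contains $1$.

\subsection{Expansion of the Likelihood}

\begin{lemma}\label{lik}
Fix a sequence $r=\Ot(\sqrt p)$. With probability tending to one, $\|e\|_\infty\le C\log n$ and the following hold.
\begin{itemize}
\item[(a)] $\log\{L(m,\sigma)/L_0\}\le-c_0D(m,\sigma)^2+\Ot(p)$ on $\cN\times\cS$.
\item[(b)] $\sup_{b\in\cR_r}|\ip{\psi,b}|=\Ot(\delta p)$. Uniformly over $\sigma\in\cS$ and $m\in\cM\cup\{u\in T:\|u\|_\infty\le1\}$ with $D(m,\sigma)\le r$,
\[
\log\{L(m,\sigma)/L_0\}=\ip{P\psi,m}-\sum_iK(m_i,\lambda)+\Ot(p\Delta).
\]
\item[(c)] $\|P\psi\|=\Ot(\sqrt p)$, $\|P\psi\|_\infty=\Ot(\delta)$ and $\ip{P\psi,\mathbf 1}=\Ot(\sqrt n)$. Moreover, $\|P\ell_\sigma'(e-m)\|=\Ot(\sqrt p)$ and $\|\ell_\sigma'(e-m)\|=\Ot(\sqrt n)$ for all $m\in\R^n$ and $\sigma$ with $D(m,\sigma)=\Ot(\sqrt p)$.
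\end{itemize}
\end{lemma}

\begin{proof}
Condition on $\|e\|_\infty\le C\log n$. The coordinates remain independent. For $C$ large, the means used below change by only $O(n^{-10})$.

Each summand $\ell_\sigma(e_i-m_i)-\log\pi_0(e_i)$ is $\Ot(|m_i|+|\lambda|+\epsilon)$. By (\ref{K}), their sum has mean
\[
-\sum_iK(m_i,\lambda)+O(\epsilon\sqrt nD+n\epsilon^2).
\]
Hoeffding's inequality and a union bound over $\cN\times\cS$ bound the deviation from this mean by $\Ot(\sqrt pD+p)$. This proves (a).

For (b), the first claim follows from (F4) and Assumption~\ref{a2}(ii). It allows us to replace $\ip{\psi,m}$ by $\ip{P\psi,m}$. Fix $\sigma$ and put $h_i(a)=\ell_\sigma(e_i-a)-\ell_\sigma(e_i)+a\ell_\sigma'(e_i)$. Then
\[
\log\frac{L(m,\sigma)}{L_0}=\ip{\psi,m}+\sum_i\{\ell_\sigma(e_i)-\log\pi_0(e_i)\}-\ip{\ell_\sigma'(e)+\psi,m}+\sum_ih_i(m_i).
\]
The mean has already been computed, so it remains to bound the last three terms after centering. The first of them is $\Ot(\sqrt p)$ by Hoeffding's inequality. In the second, the random entries are $\Ot(\sqrt{p/n})$ and the index set has Gaussian width $\Ot(p)$. So (F4) bounds it by $\Ot(\delta p)$.

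For the third term, $|h_i'(a)|\le C|a|$ and $\|m\|_\infty\le C$. By Hoeffding's inequality, the centered sum has sub-Gaussian increments in the metric
\[
C\big\{r\|P(m-m')\|_\infty+\|P^\perp(m-m')\|\big\}.
\]
The index set has diameter $\Ot(\delta p)$ in this metric. By (F3) and Assumption~\ref{a2}(i)--(ii), its entropy at scale $t$ is $\Ot(\delta^2p^2/t^2)$. For $t\le n^{-2}$, we use instead the volume bound $n\log(1+Cr^2/t)$. The tail form of Dudley's inequality bounds the supremum by $\Ot(\delta p)$ with probability at least $1-n^{-10}$. A union bound over $\cS$ proves (b).

The first three bounds in (c) follow from Hoeffding's inequality. The last two follow from
$\|\ell_\sigma'(e-m)+\psi\|\le C\|m\|+\Ot(\sqrt n(|\lambda|+\epsilon))$.
\end{proof}

Only finitely many sequences $r$ are used below. We fix data for which Lemma~\ref{lik} holds for all of them. Define the benchmark
\[
\cL_*=L_0(\cI s^2)^{-k/2}\exp\{\|P\psi\|^2/(2\cI)\}\ge L_0 .
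\]
The density of $\gamma$ on $T$ then satisfies
\begin{equation}\label{bench}
\cL_*\gamma(u)=(2\pi s^2)^{-k/2}L_0\exp\{\ip{P\psi,u}-\cI\|u\|^2/2\}.
\end{equation}
By Lemma~\ref{lik}(c) and normal tail bounds, there is a set $\cT\subset T$ with $\gamma(\cT)\ge1-n^{-10}$ on which
\begin{equation}\label{typ}
\|u\|=\Ot(\sqrt p),\qquad\|u\|_\infty=\Ot(\delta),\qquad\ip{u,\mathbf 1}=\Ot(\sqrt n).
\end{equation}

\subsection{A Lower Bound for the EFI Objective}

\begin{lemma}\label{low}
$\sup_w\log\cL(w)\ge\log\cL_*-\Ot(p\Delta)$.
\end{lemma}

\begin{proof}
Let $U^\circ$ be the energy of $g^\circ$, set to $\infty$ unless $\bar\theta$ is interior to $\Theta$. Let $\cL^\circ$ be the corresponding objective. By Assumption~\ref{a3} and Fatou's lemma, $\sup_w\cL(w)\ge\cL^\circ$. Integrating (\ref{fact}) over $m=u\in T$, with $\sigma=1$, gives
\begin{equation}\label{mix}
\cL^\circ=(2\pi s^2)^{-k/2}\int_TL(u,1)\int\exp\Big\{-\frac{U^\circ(z)-\|P^\perp(e-z)\|^2}{\epsilon}\Big\}\rho_{u,1}(z)\,dz\,du .
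\end{equation}
For $u\in\cT$ we have $\sum_iK(u_i,0)=\cI\|u\|^2/2+\Ot(\delta p)$. Lemma~\ref{lik}(b) and (\ref{bench}) then give
\[
(2\pi s^2)^{-k/2}L(u,1)\ge\cL_*\gamma(u)e^{-\Ot(p\Delta)}.
\]
It therefore suffices to bound the inner integral in (\ref{mix}) below by $e^{-\Ot(p\Delta)}$ for $u\in\cT$.

Let $\nu$ be the law of $\xi=(e-u-z)/s$ under $\rho_{u,1}$, and let $\mu=N(sP^\perp\psi,I_n)$. By (F1),
\[
\KL(\mu\|\nu)\le s^2\E_\mu\|P^\perp\psi-V'(e-u-s\xi)\|^2
\le Cs^2\big(\|P\psi\|^2+\E_\mu\|u+s\xi\|^2\big)=\Ot(\epsilon p+n\epsilon^2).
\]
For any given $r=\Ot(\sqrt p)$, there is an event $A$ with $\mu(A)\ge1/2$ on which
\[
\|P\xi\|=\Ot(\sqrt p),\quad\|P\xi\|_\infty=\Ot(\delta),\quad\|\xi\|^2=\Ot(n),\quad\sup_{b\in\cR_r}|\ip{\xi,b}|=\Ot(\delta p).
\]
Since $\KL(\mu\|\nu)\ge\mu(A)\log\{1/\nu(A)\}-\log2$, we get $\nu(A)\ge e^{-\Ot(p\Delta)}$.

On $A$, put $u'=P(e-z)=u+sP\xi$. Because $\beta_0$ is an interior minimizer, $J^\top m(\beta_0)=0$. Averaging $g^\circ$ over the sample therefore gives $\bar\beta=\beta_0+J^+u'$. By Assumption~\ref{a2}(iii), this point is interior and $m=m(\bar\beta)$ satisfies $\|m-u'\|=\Ot(\delta\sqrt p)$. Take $r$ large enough that $\|m\|\le r$. Then
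\[
\|e-m-z\|^2-\|P^\perp(e-z)\|^2=\|m-u'\|^2-2s\ip{\xi,P^\perp m}=\Ot(s\delta p).
\]
Also,
\[
\sum_i\|\hat\theta_i-\bar\theta\|^2\le\sum_i\|\hat\theta_i-(\beta_0,0)\|^2\le\kappa p\|u+s\xi-m(\beta_0)\|^2=\Ot(\kappa pn\epsilon).
\]
So on $A$ the exponent in (\ref{mix}) is at least $-\Ot(p\delta/s+p\kappa n\eta)$, as required.
\end{proof}

\subsection{Mappings That Nearly Attain the Benchmark}

A \emph{solver} is a measurable map $z\mapsto(m(z),\sigma(z))\in\cM\times e^\Lambda$, together with a measurable penalty $\Pi(z)\in[0,\infty]$. Its value $\cL$ and its probability law $Q$ are defined by
\[
\cL\,Q(dz)=\pi_0^{\otimes n}(z)\,\varphi\big(e-m(z)-\sigma(z)z\big)\,e^{-\Pi(z)}dz .
\]
Every inverse network defines a solver with value $\cL(w)$ and law $Q_w$.

To \emph{round} a solver is to replace $(m,\sigma)$ by a measurably chosen point of $\cN\times\cS$ within the mesh sizes. Where $\|e-m-\sigma z\|\le n$, we have $\|z\|\le Cn$. There, rounding changes the residual $e-m-\sigma z$ by $O(n^{-3})$, and so changes $\varphi$ by a bounded factor.

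\begin{lemma}\label{loc}
For each $a>0$ there is $r=\Ot(\sqrt p)$ such that, for every solver, the set
\[
B=\big\{z:\|e-m-\sigma z\|\le n,\ D(m,\sigma)\le r,\ \|P(e-m-\sigma z)\|\le sr\big\}
\]
satisfies $\int_{B^c}\pi_0^{\otimes n}(z)\varphi(e-m-\sigma z)\,dz\le L_0e^{-p\log^an}$. In particular, if $\cL\ge L_0e^{-\Ot(p)}$, then $r$ can be chosen so that $Q(B^c)\le n^{-10}$.
\end{lemma}

\begin{proof}
Residuals of norm above $n$ contribute at most $e^{-n^2/2}$, whereas $L_0\ge e^{-\Ot(n)}$. On the remaining set, round the solver and split the integral according to the rounded value $(m,\sigma)$. There are $e^{\Ot(p)}$ pieces. On each, the integrand is at most $CL(m,\sigma)\rho_{m,\sigma}(z)$ by (\ref{fact}).

By Lemma~\ref{lik}(a), the pieces with $D>r_1$ contribute at most $L_0\exp\{\Ot(p)-c_0r_1^2\}$. Choose $r_1=\Ot(\sqrt p)$ so that this is small enough.

If $D\le r_1$, then $\E\|P\xi\|\le s\|P\ell_\sigma'(e-m)\|+\sqrt{2k}=\Ot(\sqrt p)$ under $\rho_{m,\sigma}$. By (F1), the event $\|P\xi\|>r/2$ has probability at most $e^{-c_0r^2}$ for a large enough $r=\Ot(\sqrt p)$ with $r\ge 2r_1$. These pieces therefore contribute at most $L_0\exp\{\Ot(p)-c_0r^2\}$ to the integral over $B^c$.
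\end{proof}

The next lemma limits what a solver can gain by leaving the tangent space. It adapts to our setting the bounds of Mourtada (2023) for the Wills functional.

\begin{lemma}\label{wills}
If $r=\Ot(\sqrt p)$, then uniformly over $u\in T$,
\[
\int\sup_{b\in\cR_r,\,\sigma\in\cS}\rho_{u+b,\sigma}(z)\,dz\le e^{\Ot(p\Delta)}.
\]
\end{lemma}

\begin{proof}
Fix $\sigma$, and let $\omega=\Ot(\delta p)$ be a positive upper bound for $\gw(\cR_r)$. By (F3), $\cR_r$ is covered by $e^{C\omega/s}$ balls of radius $\sqrt{\omega s}$. Take one such ball, with center $b_0$, and define $\xi$ from $\rho_{u+b_0,\sigma}$. Jensen's inequality gives
\[
\frac{\rho_{u+b,\sigma}}{\rho_{u+b_0,\sigma}}=\frac{e^{\ip{\xi,b-b_0}/s}}{\E e^{\ip{\xi,b-b_0}/s}}\le e^{\ip{\xi-\E\xi,\,b-b_0}/s}.
\]
Let $\Phi(\xi)$ be the supremum of the last exponent over those $b\in\cR_r$ that lie in the ball. Then $\E\Phi\le C\omega/s$ by (F4), and $\|\Phi\|_{\rm Lip}^2\le\omega/s$. So $\E e^\Phi\le e^{C\omega/s}$ by (F1). Now sum over the balls and over $\cS$.
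\end{proof}

\begin{lemma}\label{gauss}
Every solver with $\log\cL\ge\log\cL_*-\Ot(p\Delta)$ satisfies
\[
\mathbb W_2^2(\mathrm{Law}_Q(m),\gamma)+n\E_Q\lambda^2=\Ot(p\Delta).
\]
\end{lemma}

\begin{proof}
Since $\cL_*\ge L_0$, Lemma~\ref{loc} applies. Condition $Q$ on $B$ and round the solver. As $D^2\le Cn$ everywhere, these changes do not affect the conclusion.

\emph{Step 1: smoothing.} Let $\xi'$ be standard normal on $T$, conditioned on $\|\xi'\|^2\le2k$ and independent of $z$. Put
\[
u=P(e-\sigma z)+s\xi',\qquad b=P^\perp m,
\]
where $m$ and $\sigma$ are evaluated at $z$. By the definition of $B$,
\begin{equation}\label{close}
\|u-Pm\|=\Ot(s\sqrt p).
\end{equation}
The density of $z$ is at most $C\cL^{-1}\pi_0^{\otimes n}(z)(2\pi s^2)^{-n/2}\exp\{-\|P^\perp(e-\sigma z)-b\|^2/\epsilon\}$. Multiplying by the conditional density of $u$ bounds the joint density of $(z,u)$ by
\[
\frac{C}{\cL(2\pi s^2)^{k/2}}\,\pi_0^{\otimes n}(z)\varphi(e-u-b-\sigma z)
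=\frac{C}{\cL(2\pi s^2)^{k/2}}\,L(u+b,\sigma)\rho_{u+b,\sigma}(z).
\]

\emph{Step 2: an entropy bound.} Let $\mu$ be the density of $u$. It is bounded and has bounded support. Step 1 and Lemma~\ref{wills} give
\[
\E\frac{\mu(u)}{L(u+b,\sigma)}\le\frac{e^{\Ot(p\Delta)}}{\cL_*(2\pi s^2)^{k/2}} .
\]
By Jensen's inequality and (\ref{bench}),
\[
\KL(\mu\|\gamma)\le\E\Big[\log\frac{L(u+b,\sigma)}{L_0}-\ip{P\psi,u}+\frac{\cI}2\|u\|^2\Big]+\Ot(p\Delta).
\]
The difference $u+b-m=u-Pm$ lies in $T$. So (\ref{close}), Lemma~\ref{lik}(c) and the mean value theorem give $\log L(u+b,\sigma)=\log L(m,\sigma)+\Ot(sp)$. Likewise $\ip{P\psi,u}=\ip{P\psi,m}+\Ot(sp)$. Lemma~\ref{lik}(b) now yields
\begin{equation}\label{ent}
\KL(\mu\|\gamma)\le\E\Big[\frac{\cI}2\|u\|^2-\sum_iK(m_i,\lambda)\Big]+\Ot(p\Delta).
\end{equation}

\emph{Step 3: transport.} By (F2), we can adjoin $\Gamma\sim\gamma$ so that
\begin{equation}\label{tal}
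\frac{\cI}2\E\|u-\Gamma\|^2\le\KL(\mu\|\gamma).
\end{equation}
Some coordinates of $m$ may be of order one, so a quadratic expansion of $K(m_i,\lambda)$ is not accurate enough. We put $h=m-\Gamma$ and expand in the small coordinates $\Gamma_i$ instead. For $\Gamma\in\cT$, Taylor's formula gives
\[
K(m_i,\lambda)=K(h_i,\lambda)+\Gamma_i\{\cI h_i+\lambda\,\partial_a\partial_\lambda K(0,0)\}+\frac{\cI}2\Gamma_i^2+O\big(|\Gamma_i|(h_i^2+\lambda^2+\Gamma_i^2)\big).
\]
By (\ref{typ}), the remainders sum to $\Ot(\delta p)$, and $\lambda\ip{\Gamma,\mathbf 1}=\Ot(\sqrt p)$. By (\ref{close}), $\ip{\Gamma,h}=\ip{\Gamma,u-\Gamma}+\Ot(sp)$. Using (\ref{K}), we obtain
\[
\frac{\cI}2\|u\|^2-\sum_iK(m_i,\lambda)\le\frac{\cI}2\|u-\Gamma\|^2-c_0(\|h\|^2+n\lambda^2)+\Ot(p\Delta).
\]
The event $\Gamma\notin\cT$ contributes $o(1)$ to the expectation of each term, by the Cauchy--Schwarz inequality. Substitute this bound in (\ref{ent}) and apply (\ref{tal}). The finite term $\KL(\mu\|\gamma)$ cancels, leaving $\E(\|m-\Gamma\|^2+n\lambda^2)=\Ot(p\Delta)$.
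\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{low} and (\ref{near}), Lemma~\ref{gauss} applies to $w^*$. This proves (ii) and the bound for $\bar\sigma$. The solver $G$ with no penalty has value at least $\cL(w^*)$, which proves the final assertion.

Let $U_G(z)$ be the squared residual of $G$. Give $G$ the penalty $(U_{w^*}-U_G)/\epsilon\ge0$. This solver has the same value and the same law as $w^*$, so Lemma~\ref{gauss} applies to it as well. Since $\gamma$ is supported on $T$,
\[
\E\big[\|P^\perp m(\bar\beta)\|^2+\|P^\perp m(\beta^G)\|^2+n(\sigma^G-1)^2\big]=\Ot(p\Delta).
\]
With probability at least $1-2n^{-10}$, $Z$ lies in the set $B$ of both solvers. On that event $\|PZ\|=\Ot(\sqrt n)$ and
\[
\|Pm(\bar\beta)-Pm(\beta^G)\|\le2sr+|\bar\sigma-\sigma^G|\,\|PZ\| .
\]
Squaring and taking expectations proves (i).
\end{proof}

\subsection{Verification for the Double-NN Model}

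Gradients are taken in $\beta$ at $\beta_0$. Let $\cK=\{h:\ip{\nabla f,h}\equiv0\}$, and let $\|\cdot\|_{L^2}$ refer to the law of $(x,t)$. Call two weight vectors \emph{equivalent} if they define the same function. Grohs and Tr\"odler (2026) prove related rank and stability results for tanh networks of fixed size. We need constants that do not depend on $d$.

\begin{lemma}\label{stable}
For almost every $(\tilde W_0,v_0)$, the following hold with constants independent of $n$.
\begin{itemize}
\item[(a)] $\|\ip{\nabla f,h}\|_{L^2}\ge c_0\|h\|$ for all $h\in\cK^\perp$.
\item[(b)] Each $\beta\in\cB$ is equivalent to some $\beta_0+h\in\cB$ with $\|h\|\le C\|f(\cdot,\beta)-f_0\|_{L^2}$.
\item[(c)] For $x\sim F$, $\|\nabla\tau(x)\|^2/p$ is bounded away from zero in probability.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Reduction to $2q$ inputs.} Let $W\in\R^{q\times d}$ be given. Keep the isometry $O^\top$ on the row space of $\tilde W_0$. Redefine it on the orthogonal complement, which has dimension at least $q$, so that its range contains the rows of $W$. This gives a matrix $\tilde O$ with orthonormal rows such that $\tilde W_0O=\tilde W_0\tilde O$ and $W=\tilde W\tilde O$ for some $\tilde W$.

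The map $(\tilde W,v)\mapsto(\tilde W\tilde O,v)$ is an isometry. It sends the space $\cK$ of the network with $2q$ inputs into that of the original network. It therefore suffices to prove (a) and (b) for the network with $2q$ inputs, uniformly over all possible laws of $(\tilde Ox,t)$. We keep the notation $f,\beta_0,\cB,\cK$ for this network.

These laws are tight, have uniformly bounded densities, and satisfy the overlap condition. A nonzero analytic function has a null zero set. Hence, for any sequence $\mu_j$ of these laws,
\begin{equation}\label{star}
\phi_j\to\phi\ \text{locally uniformly, with }\phi\not\equiv0\text{ analytic}
\quad\Longrightarrow\quad\liminf_j\|\phi_j\|_{L^2(\mu_j)}>0 .
\end{equation}
Part (a) follows from (\ref{star}) and the compactness of the unit sphere of $\cK^\perp$.

\emph{The exceptional set.} By Theorem 2 of Sontag (2002), finitely many evaluations distinguish all functions in a finite-dimensional analytic family. Let $\mathcal E(\beta)$ collect such evaluations, for $t=0$ and $t=1$. Let $k_0$ be the maximal rank of the analytic map $\mathcal E$.

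The set $S=\mathcal E(\cB)$ is compact and subanalytic, of dimension $k_0$. By stratification (Bierstone and Milman, 1988), $S$ is locally a $k_0$-dimensional manifold outside a subset $S'$ of lower dimension. The rank of $\mathcal E$ equals $k_0$ almost everywhere. By the constant rank theorem, $\mathcal E^{-1}(S')$ is therefore null.

Take $\beta_0$ of rank $k_0$ and outside $\mathcal E^{-1}(S')$. The restriction of $\mathcal E$ to $\beta_0+\cK^\perp$ still has rank $k_0$ at $\beta_0$. So it maps small neighborhoods of $\beta_0$ onto neighborhoods of $\mathcal E(\beta_0)$ in $S$.

\emph{Part (b).} Suppose that (b) fails with constant $j$ at some $\beta_j$ and $\mu_j$, for every $j$. Then $\|f(\cdot,\beta_j)-f_0\|_{L^2(\mu_j)}\to0$. Pass to a subsequence along which $\beta_j$ converges. By (\ref{star}), the limit is equivalent to $\beta_0$, so $\mathcal E(\beta_j)\to\mathcal E(\beta_0)$.

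Thus $\beta_j$ is equivalent to $\beta_0+h_j$, with $0\ne h_j\in\cK^\perp$ and $h_j\to0$. Along a further subsequence, $\{f(\cdot,\beta_j)-f_0\}/\|h_j\|$ converges locally uniformly to some $\ip{\nabla f,h}\not\equiv0$. Its $L^2(\mu_j)$ norm is below $1/j$, which contradicts (\ref{star}).

\emph{Part (c).} In the original network, $\nabla_W\tau(x)=\phi(Ox)x^\top$ for a fixed analytic map $\phi$. For almost all weights, $\phi\not\equiv0$. Tightness and the density bound imply that $\|\phi(Ox)\|$ is bounded away from zero in probability. They imply the same for each $|x_j|$, uniformly in $j$. Markov's inequality for the number of small coordinates then gives the same conclusion for $\|x\|^2/d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{dnn}]
All statements about the design below hold with probability tending to one. As a function of $(Wx,v)$, the network is bounded and has bounded first and second derivatives. Hence $\nabla f(x,t)$ is a sub-Gaussian vector.

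The sample second-moment matrix of sub-Gaussian vectors has operator-norm error $O(\sqrt{p/n})$ (Vershynin, 2018, Section 4.7). Together with Lemma~\ref{stable}(a), this gives
\begin{equation}\label{gram}
\ker J=\cK,\qquad J^\top J\asymp nI\ \text{ on }\cK^\perp .
\end{equation}
Similarly, the covariate matrix has operator norm $O(\sqrt n)$. So $m$ is $C\sqrt n$-Lipschitz, and we may take $\cN$ to be the image of an $n^{-4}$-net of $\cB$.

Since $\max_i\|\nabla f(x_i,t_i)\|^2=\Ot(p)$, (\ref{gram}) gives Assumption~\ref{a2}(i) and $\kappa=\Ot(1)$. Overlap and Lemma~\ref{stable}(c) give $k\ge c_0\E\|\nabla f\|^2\ge c_0p$.

\emph{The Taylor remainder.} Let $\beta_0+h\in\cB$, and let $h_W$ be the first-layer block of $h$. Then
\begin{equation}\label{point}
|f(x,t,\beta_0+h)-f_0(x,t)-\ip{\nabla f,h}|\le C\min(\|h_Wx\|,\|h_Wx\|^2)+C\|h\|^2 .
\end{equation}
For a unit vector $a$, we have $\E\exp\{(|a^\top x|-\log n)_+^2/C\}\le1+1/n$. Chernoff's bound and a $1/n$-net of the sphere give
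\[
\sup_{\|a\|=1}\sum_i(|a^\top x_i|-\log n)_+^2=\Ot(p).
\]
Apply this to each of the $q$ normalized rows $a$ of $h_W$. Use the quadratic bound in (\ref{point}) where $|a^\top x_i|\le2\log n$, and the linear bound elsewhere. This yields
\begin{equation}\label{rem}
\|m(\beta_0+h)-Jh\|=\Ot(\sqrt n\|h\|^2+\sqrt p\|h\|).
\end{equation}
Taking $h=J^+u$ proves Assumption~\ref{a2}(iii).

\emph{The Gaussian width.} Bernstein's inequality on the net of $\cB$ gives, uniformly in $\beta$,
\[
\|f(\cdot,\beta)-f_0\|_{L^2}^2\le C\|m(\beta)\|^2/n+\Ot(p/n).
\]
Suppose that $\|m(\beta)\|=\Ot(\sqrt p)$. By Lemma~\ref{stable}(b) and (\ref{rem}), $\beta$ is equivalent to some $\beta_0+h$ with
\begin{equation}\label{rep}
\|h\|=\Ot(\sqrt{p/n}),\qquad\|m(\beta)-Jh\|=\Ot(p/\sqrt n).
\end{equation}
So $\cR_r$ lies in a ball of radius $\Ot(p/\sqrt n)$. It also has an $n^{-3}$-net of log-cardinality $\Ot(p)$. Hence $\gw(\cR_r)=\Ot(p^{3/2}/\sqrt n)$, which is Assumption~\ref{a2}(ii).

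\emph{The inverse network.} Since $\tanh'=1-\tanh^2$, backpropagation computes $g^\circ$ by a circuit of bounded depth and width $O(p)$. Its gates are affine maps, tanh and products. Products reduce to squares. As $a\to0$,
\[
\frac{\tanh(ay)}a\to y,\qquad\frac{\tanh(1+ay)+\tanh(1-ay)-2\tanh1}{a^2\tanh''(1)}\to y^2
\]
locally uniformly. This is a standard device; see Kidger and Lyons (2020). Each gate is thus a limit of networks with a bounded number of neurons. Extra layers carry the identity, and extra neurons receive weight zero. This proves Assumption~\ref{a3}.

Finally, (\ref{tune}) gives $\Delta\le n^{-c_0}$. All constants are deterministic, so Theorem~\ref{main} applies conditionally on the design.
\end{proof}

\subsection{Sharpness of the Penalty and the Width}

For a finitely valued random vector $Y$, let $\chi(Y)$ be the supremum of $\E\ip{Y,\sg}$ over all couplings of $Y$ with a standard normal vector. For Lipschitz $\Phi$,
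\begin{equation}\label{contr}
\chi(\Phi(Y))\le\|\Phi\|_{\rm Lip}\,\chi(Y).
\end{equation}
Indeed, Kantorovich duality gives
\[
\chi(\Phi(Y))=\inf_\phi\Big[\E\max_y\{\ip{\Phi(y),\sg}-\phi(y)\}+\E\phi(Y)\Big].
\]
For Gaussian processes with equal means, larger increment variances give a larger expected maximum (Vitale, 2000). This proves (\ref{contr}).

\begin{proof}[Proof of Theorem~\ref{sharp}]
Lemmas \ref{lik} and \ref{loc} do not involve $\eta$ or the architecture, so we use them with $\eta=0$ in $\Delta$. The constant network with output $(\beta_0,0)$ has value $L(0,1)$. Hence
\[
\cL(w^*)\ge e^{-p}L(0,1)\ge L_0e^{-\Ot(p)}.
\]
We may therefore condition on the set $B$ of Lemma~\ref{loc} and round $\bar\beta$ to a net point $\beta'$. Write $m=m(\beta')$, and let $\sigma$ be the rounded scale. Expanding the square gives
\[
\mathbb W_2^2(\mathrm{Law}(m),\gamma)\ge k/\cI-2\chi(Pm)/\sqrt{\cI}.
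\]
So it suffices to prove $\chi(Pm)=o(p)$.

\emph{Case (ii).} The vector $\bar\beta$ lies in an affine space of dimension at most $d_{H-1}$. We round within that space. Then $m$ takes $e^{\Ot(d_{H-1})}$ values, each of norm $\Ot(\sqrt p)$. Hence $\chi(Pm)=\Ot(\sqrt{p\,d_{H-1}})=o(p)$.

\emph{Case (i).} Put $\xi=(e-m-\sigma z)/s$ and $h=e-(e-m)/\sigma$. Then $e-z=h+s\xi/\sigma$ and $\|h\|=\Ot(\sqrt p)$. By (F1) and the union bound in the proof of Lemma~\ref{loc}, after discarding probability $n^{-10}$ we may also assume that
\[
\|\xi\|^2=\Ot(n),\qquad\ip{\xi+s\ell_\sigma'(e-m),h}=\Ot(p).
\]
Let $Q'$ be the resulting conditional law. On the conditioning event, Lemma~\ref{lik}(c) gives
\[
2\log\frac{\varphi(e-m-\sigma z)}{\varphi(e-z)}=(\sigma^{-2}-1)\|\xi\|^2+\frac{2\ip{\xi,h}}{s\sigma}+\frac{\|h\|^2}{s^2}=\Ot\Big(\sqrt{np}+\frac p\epsilon\Big)=\Ot(p/\epsilon).
\]
Therefore $\KL(Q'\|\rho_{0,1})=\Ot(p/\epsilon)$. Write $\mathrm{MI}$ for mutual information and $\mathrm{Ent}$ for Shannon entropy. As $\rho_{0,1}$ is a product measure,
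\[
\sum_i\mathrm{MI}(\beta';z_i)\le\E\,\KL\big(Q'(\cdot\mid\beta')\,\|\,\rho_{0,1}\big)=\KL(Q'\|\rho_{0,1})+\mathrm{Ent}(\beta')=\Ot(p/\epsilon).
\]

Next, (\ref{fact}) and Lemma~\ref{lik}(a) give
\[
\E_{Q'}\exp\Big\{\frac\eta\epsilon\sum_i\|\hat\theta_i-\bar\theta\|^2\Big\}\le\frac C{\cL(w^*)}\sum_{\cN\times\cS}L(m,\sigma)\le e^{\Ot(p)}.
\]
Let $\hat\beta_i$ be the $\beta$-component of $\hat\theta_i$. Jensen's inequality and $\|\bar\beta\|\le R$ yield $\sum_i\E\|\hat\beta_i\|^2=\Ot(p\epsilon/\eta+n)$.

Take any coupling of $\beta'$ and $\sg$, and make $\sg$ independent of $z$ given $\beta'$. By (F2) and data processing, $\E\|\E(\sg\mid z_i)\|^2\le2\,\mathrm{MI}(\beta';z_i)$. Given the data, $\hat\beta_i$ is a function of $z_i$ alone. So the Cauchy--Schwarz inequality gives
\[
\E\ip{\bar\beta,\sg}=\frac1n\sum_i\E\ip{\hat\beta_i,\E(\sg\mid z_i)}=\Ot\Big(\frac1n\sqrt{(p\epsilon/\eta+n)\,p/\epsilon}\Big).
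\]
Replacing $\bar\beta$ by $\beta'$ costs $O(n^{-3})$. Since $m$ is $C\sqrt n$-Lipschitz, (\ref{contr}) yields
\[
\chi(Pm)=p\cdot\Ot\big((n\eta)^{-1/2}+(p\epsilon)^{-1/2}\big).
\]
This is $o(p)$, because $a_\eta<1$ and $a_\epsilon<1-\zeta\le\zeta$.
\end{proof}

\subsection{Coverage of the CATE Intervals}

\begin{proof}[Proof of Theorem~\ref{cover}]
Put $a(x)=(J^+)^\top\nabla\tau(x)\in T$, so that $\mathrm{se}(x)=\|a(x)\|/\sqrt{\cI}$. Since $\nabla\tau(x)\in\cK^\perp$, (\ref{gram}) gives, for all $h$ and $b$,
\[
\ip{\nabla\tau(x),h}=\ip{a(x),Jh},\qquad\int\ip{a(x),b}^2dF(x)\le\frac{C\|b\|^2}n,\qquad\mathrm{se}(x)^2\ge\frac{c_0\|\nabla\tau(x)\|^2}n .
\]
On the set $B$ of Lemma~\ref{loc}, (\ref{point}) and (\ref{rep}) then give
\[
\big\|\tau(\cdot\,;\bar\beta)-\tau_0-\ip{a(\cdot),m(\bar\beta)}\big\|_{L^2(F)}=\Ot(p/n).
\]
Off $B$, this norm is bounded. Couple $m(\bar\beta)$ with $\Gamma\sim\gamma$ as in Theorem~\ref{main}(ii). Given the data, we obtain
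\[
\int\E\{\tau(x;\bar\beta)-\tau_0(x)-\ip{a(x),\Gamma}\}^2dF(x)=\Ot(p\Delta/n)=o(p/n).
\]

By Lemma~\ref{stable}(c), $n\,\mathrm{se}(x)^2/p$ is bounded away from zero in probability. Put $N_x=\ip{a(x),\psi}/(\sqrt{\cI}\|a(x)\|)$. Markov's inequality shows that, jointly in the data and $x\sim F$,
\[
\mathbb W_2\Big(\mathrm{Law}\Big(\frac{\tau(x;\bar\beta)-\tau_0(x)}{\mathrm{se}(x)}\Big),\,N(N_x,1)\Big)=o_P(1).
\]
The endpoints of $C_\alpha(x)$ are therefore $\tau_0(x)+\mathrm{se}(x)\{N_x\pm z_{\alpha/2}+o_P(1)\}$. This proves the statement about length.

Given $x$ and the design, $N_x$ is a standardized weighted sum of the i.i.d.\ centered variables $\psi_i$. Since $a(x)\in T$,
\[
\|a(x)\|_\infty/\|a(x)\|\le\max_i\sqrt{P_{ii}}=\Ot(\delta).
\]
By the Berry--Esseen theorem, the law of $N_x$ is within $\Ot(\delta)$ of $N(0,1)$ in Kolmogorov distance, uniformly over $x$ with $a(x)\neq0$. Consequently, the coverage event differs from $\{|N_x|\le z_{\alpha/2}\}$ on a set whose joint probability tends to zero. Integrating over $x$ completes the proof.
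\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bakry, D., Gentil, I. and Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.
\item Bierstone, E. and Milman, P. (1988). Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES} 67, 5--42.
\item Bontemps, D. (2011). Bernstein--von Mises theorems for Gaussian regression with increasing number of regressors. \emph{Ann. Statist.} 39, 2557--2584.
\item Grohs, P. and Tr\"odler, M. (2026). Full rank and stable sampling of tanh networks. arXiv:2611.25867.
\item Hannig, J., Iyer, H., Lai, R. and Lee, T. (2016). Generalized fiducial inference: a review and new results. \emph{J. Amer. Statist. Assoc.} 111, 1346--1361.
\item Katsevich, A. (2023). Improved dimension dependence in the Bernstein--von Mises theorem via a new Laplace approximation bound. arXiv:2308.06899.
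\item Kidger, P. and Lyons, T. (2020). Universal approximation with deep narrow networks. \emph{COLT}.
\item Kim, S. and Liang, F. (2025). Extended fiducial inference for individual treatment effects via deep neural networks. arXiv:2505.01995.
\item Kim, S., Sun, Y. and Liang, F. (2026). Sublinearly structured deep neural networks achieve feature learning consistency for compositional functions. arXiv:2606.23477.
\item Lacker, D., Mukherjee, S. and Yeung, L. C. (2022). Mean field approximations via log-concavity. arXiv:2206.01260.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item Liang, F., Kim, S. and Sun, Y. (2024). Extended fiducial inference: toward an automated process of statistical inference. arXiv:2407.21622.
\item Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.
\item Mukherjee, S. and Sen, S. (2021). Variational inference in high-dimensional linear regression. arXiv:2104.12232.
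\item Mukherjee, S., Sen, B. and Sen, S. (2023). A mean field approach to empirical Bayes estimation in high-dimensional linear regression. arXiv:2309.16843.
\item Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16, 356--366.
\item Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. \emph{Int. Math. Res. Not.} 2015, 9594--9617.
\item Shih, F., Jiang, Z. and Liang, F. (2025). Uncertainty quantification for physics-informed neural networks with extended fiducial inference. arXiv:2505.19136.
\item Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.} 12, 553--583.
\item Stein, C. (1959). An example of wide discrepancy between fiducial and confidence intervals. \emph{Ann. Math. Statist.} 30, 877--880.
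\item Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 587--600.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Vitale, R. A. (2000). Some comparisons for Gaussian processes. \emph{Proc. Amer. Math. Soc.} 128, 3043--3046.
\end{list}}

\end{document}
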